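\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{One Periodic Trajectory Persistently Excites Deep
Kolmogorov-Arnold Networks at Every Grid Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-based Kolmogorov-Arnold Network (Lb-KAN) controllers display
the learned dynamics as univariate functions, but tracking alone does
not make these the functions of the plant. That calls for persistent
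excitation, which is usually assumed for deep networks and becomes more
demanding as the spline grid is refined. This paper constructs one
continuously differentiable periodic trajectory that excites all KANs
of a given shape that obey a given curvature bound and are identifiable,
with a given margin, from data on the whole operating region. The depth
is arbitrary. The trajectory and both excitation constants are
independent of the network and of the grid size. A once-per-period
update law then recovers every edge function, up to the spline error and
the disturbance, with a geometric rate and a region of attraction that
are also independent of the grid size. The main tool is a finite family
of arcs on which every pair of transversal $C^{1,1}$ functions has
almost the same joint distribution, in operator norm, as on a cube.
\end{abstract}

\section{Introduction}

Kolmogorov-Arnold Networks (KANs) carry a learnable spline on each edge
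\cite{Liu}. Shen, Xue, Wang, and Dixon \cite{Shen} placed them in a
Lyapunov-based adaptive controller, proved asymptotic tracking, and
plotted the learned edge functions. They left open how to recover the
true components of the dynamics. The basic difficulty is that a
controller observes an $n$-variate drift only along a curve, while the
number of weights grows without bound with the grid size $G$.

Weight convergence is governed by persistence of excitation (PE). For
radial basis networks, PE is obtained by visiting the centers
\cite{Kurdila,WangHill}, and there are geometric conditions for shallow
networks with step or ReLU activations \cite{Lekang}. For deep networks,
\cite{Patil} assumes that the Jacobian is PE uniformly in the weight
estimate. The work in \cite{Hart} relaxes this to finite excitation, and
relates identifiability on a region to a rank condition at as many
points as there are weights. None of these results provides a trajectory
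that keeps working as the network is refined. For a generic basis there
is none, since a curve that enters the supports of $G^n$ tensor-product
splines has length at least of order $G^{n-1}$. The path length likewise
grows with the bandwidth in mobile sampling \cite{Grochenig}. For KANs,
identifiability has been proved for one analytic hidden layer when the
function is known on a box \cite{Fronzi}, and Gram matrices for a fixed
basis are studied in \cite{Tavory}.

This paper shows that the univariate structure of a KAN removes the
dependence on resolution entirely. There are three contributions.
1) Theorem \ref{thm:arcs} gives finitely many arcs that replace a cube in
integrals of $g(p(x))h(q(x))$, for all $g,h\in L^2$ and all transversal
pairs $p,q$ with given bounds. 2) Theorem \ref{thm:PE}, the main result,
gives one periodic trajectory whose excitation Gramian dominates that of
the operating region, up to an arbitrarily small error, for every KAN in
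a $C^{1,1}$ ball and every $G$. 3) Theorem \ref{thm:stab} uses this
trajectory to identify all hidden edge functions in closed loop, and with
them the drift away from the trajectory.

For one fixed pair $p,q$, the first statement is closely related to the
existence of monotone expanders, a theorem of Bourgain and Yehudayoff
\cite{BY}. The new point is that the same arcs serve an
infinite-dimensional family of pairs. This is needed because the hidden
nodes are unknown and move during adaptation. The proof borrows the
principle that a randomly signed graph without small dense subgraphs has
small norm \cite{BL,MOP}. It also borrows the use of independent
randomness at all scales to obtain estimates uniform over a family
\cite{SS}.

\subsection*{Notation and Preliminaries}

The Euclidean norm is $|\cdot|$, and $|a\wedge a'|$ is the area spanned
by two vectors. The $L^2$ norm is $\|\cdot\|$, and $\|\cdot\|_I$ is the
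$L^2$ norm on $I$. The letters $C$ and $c$ denote large and small
positive constants that may change between lines. They never depend on
$G$. The following inequality is \cite[Theorem 6.7]{BLM}. Let $Z$ be a
function of finitely many independent variables, and let $Z_P$ be its
infimum over the $P$-th variable. Then, for $s>0$,
\begin{equation}\label{eq:conc}
\textstyle\sum_P(Z-Z_P)^2\le\varsigma\ \text{ a.s.}
\quad\Longrightarrow\quad
\Pr(Z>\E Z+s)\le\exp(-s^2/(2\varsigma)).
\end{equation}

\section{System Dynamics and Control Objective}

As in \cite{Shen}, the plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+u+d(t),\qquad x,u\in\rr^n,\quad n\ge2,
\end{equation}
with an unknown $C^1$ drift $f$ and a bounded measurable disturbance $d$.
The tracking error is $e\triangleq x-x_d$. Here the desired trajectory
$x_d$ is part of the design. It must be $C^1$ and periodic, and it must
be chosen before $G$ and from prior bounds only. The objective is to
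drive $e$ to zero and to recover the univariate components of $f$ with
guarantees that do not deteriorate as $G\to\infty$.

\section{Control Development}

\subsection{KAN Architecture}

Fix a shape $[n_1,\ldots,n_{L+1}]$ with $n_1=n_{L+1}=n$, and let $\cV$
be the set of input and hidden nodes. An edge $\alpha$ leaves a node
$v(\alpha)\in\cV$ and carries a function $\phi_\alpha:\rr\to\rr$. The
input nodes hold the coordinates of $x$, and every other node holds
\[
\eta_v(x)\triangleq\sum_{\alpha\text{ into }v}
\phi_\alpha(\eta_{v(\alpha)}(x)).
\]
The output vector is $\Phi(x,\phi)$. Each $v\in\cV$ has a grid range
$I_v$, a compact interval, and $Q$ is the product of the input ranges.
Given $\Lambda$, let $\cK$ be the set of networks in which
$|\phi_\alpha|\le\Lambda$ on $I_{v(\alpha)}$ and $\phi'_\alpha$ is
bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\rr$.

Perturbations of the edge functions form the Hilbert space
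$H\triangleq\bigoplus_\alpha L^2(I_{v(\alpha)})$, whose elements are
extended by zero. Networks are regarded as elements of $H$ by
restriction. The Jacobian acts on $g\in H$ by
\begin{equation}\label{eq:J}
J_\phi g(x)\triangleq\sum_\alpha
A_\alpha(x)\,g_\alpha(\eta_{v(\alpha)}(x)),
\end{equation}
where $A_\alpha(x)\in\rr^n$ is the derivative of the output with respect
to the node that $\alpha$ enters. By the chain rule, $A_\alpha$ and
$\nabla\eta_v$ are bounded and Lipschitz, uniformly over $\cK$. The
operating region and its transversal part are
\begin{align*}
D(\phi)&\triangleq\{x:\eta_v(x)\in I_v\ \text{for all }v\in\cV\}
\subseteq Q,\\
D_\sigma(\phi)&\triangleq\{x\in D(\phi):
|\nabla\eta_v\wedge\nabla\eta_{v'}|\ge\sigma\
\text{for all }v\ne v'\text{ in }\cV\}.
\end{align*}

Constants can be moved between edges that enter the same node, and a
hidden node can be shifted and rescaled if its outgoing edges compensate.
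A normalization is therefore needed, and it is described by a closed
subspace $\cW\subseteq H$. The standard choice $\cW_0$ fixes just these
freedoms. It requires $g_\alpha$ to have zero mean for all edges except
one into each output, and zero first moment for one edge into each hidden
node. A network $\phi$ is called \emph{$\sigma$-identifiable} if
\begin{equation}\label{eq:ident}
\int_{D_\sigma(\phi)}|J_\phi g|^2dx\ge\sigma\|g\|^2
\qquad\text{for all }g\in\cW.
\end{equation}

\begin{assumption}\label{as:model}
The drift is $f=\Phi(\cdot,\phi^*)+\varepsilon$ with $\phi^*\in\cK$. The
normalization, i.e., the affine space $\phi^*+\cW$, is known. Moreover,
$|\varepsilon(x)|+|d(t)|\le\bar d$ on a compact set $\mathcal X$ whose
interior contains all points within $|e(0)|$ of the desired trajectory.
\end{assumption}

\begin{assumption}\label{as:ident}
For a known $\sigma>0$, every $\phi\in\cK$ with
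$\|\phi-\phi^*\|\le\sigma$ is $\sigma$-identifiable.
\end{assumption}

Assumption \ref{as:ident} involves neither a trajectory nor a grid. It
says that data on the whole $n$-dimensional region would suffice.
Section \ref{sec:ex} derives it from conditions on $\phi^*$ alone and
verifies it for networks of every depth. The two assumptions are used
only in Theorem \ref{thm:stab}.

\subsection{Weight Adaptation Law}

Let $\Theta_G$ be the compact convex set of networks in
$\cK\cap(\phi^*+\cW)$ whose edges are splines of degree $k\ge2$ on $G$
equal subintervals of the grid ranges, continued affinely outside.
Define $\varepsilon_G\triangleq\operatorname{dist}_H(\phi^*,\Theta_G)$.
If $\cW=\cW_0$, and $\phi^*$ is $C^{k+1}$ and satisfies the bounds of
$\cK$ strictly, then spline approximation \cite{deBoor} followed by an
affine correction gives $\varepsilon_G=O(G^{-k-1})$.

Let $T$ be the period of $x_d$. Given $b>0$, set $\chi_\phi(t)=1$ if
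$x_d(t)\in D(\phi)$ and $|\frac{d}{dt}\eta_v(x_d(t))|\ge b$ for all
$v\in\cV$, and set $\chi_\phi(t)=0$ otherwise. Thus data are used only
while every node is moving inside its grid. Define
$S_\phi:H\to L^2([0,T];\rr^n)$ by
\[
S_\phi g(t)\triangleq\chi_\phi(t)\,J_\phi g(x_d(t)).
\]
Let $t_0\ge|e(0)|$ be a multiple of $T$. The estimate equals
$\hat\phi_0\in\Theta_G$ before $t_0$ and equals $\hat\phi_i$ on
$[t_0+iT,t_0+(i+1)T)$. With $\nu_i$ the feedback signal \eqref{eq:u} on
that period, the update is
\begin{equation}\label{eq:law}
\hat\phi_{i+1}\triangleq\operatorname{proj}
\big(\hat\phi_i+\Gamma S_{\hat\phi_i}^*\nu_i\big),
\end{equation}
where $\Gamma>0$ and $\operatorname{proj}$ is the nearest-point map from
$H$ to $\Theta_G$. In terms of the spline weights $\hat\theta$, their
Jacobian $\widehat\Phi'$, and the Gram matrix $M$ of the spline basis,
\eqref{eq:law} reads
$\hat\theta_{i+1}=\operatorname{proj}(\hat\theta_i+\Gamma M^{-1}
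\int\chi\,\widehat\Phi'^{\top}\nu_i\,dt)$. Using the feedback signal in
place of $e$ is the idea of feedback-error learning \cite{Kawato}.

\subsection{Controller Design}

The control law of \cite{Shen} is retained:
\begin{equation}\label{eq:u}
u\triangleq\dot x_d-\Phi(x,\hat\phi)-\nu,\qquad
\nu\triangleq k_ee+k_s\operatorname{sgn}(e),\qquad k_e,k_s>0.
\end{equation}
Solutions are understood in the sense of Filippov, and $\nu$ is the
selection that is applied to the plant. Then
\begin{equation}\label{eq:err}
\dot e=\Phi(x,\phi^*)-\Phi(x,\hat\phi)+\varepsilon+d-\nu.
\end{equation}

\subsection{Desired Trajectory Design}\label{sec:design}

The trajectory is assembled from small copies of one family of arcs.
Write points of $U\triangleq[-1,2]^n$ as $(t,y)$ with $y\in\rr^{n-1}$.
Given an integer $\ell_0$, define
\[
\ell_{j+1}\triangleq\lceil1.2\,\ell_j\rceil,\qquad
\delta_j\triangleq2^{-\ell_j},\qquad r_j\triangleq\delta_j^{1.02},
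\]
so that $\frac12\delta_j^{1.2}\le\delta_{j+1}\le\delta_j^{1.2}$. Fix a
smooth $\psi$ that is supported in $(-2,2)$ and equals $1$ on $[-1,1]$.
For $1\le i\le m$ and $0\le t\le1$, let
\begin{equation}\label{eq:arcs}
\gamma_i(t)\triangleq(t,y_i(t)),\qquad
y_i(t)\triangleq y_i^0+\sum_{j\ge0}\sum_{a\in\mathbb Z}
r_j\,\psi(t/\delta_j-a)\,\omega_{i,j,a}.
\end{equation}
All the variables are independent. Each $y_i^0$ is uniform on
$[0,1]^{n-1}$, and the $\omega_{i,j,a}$ have a fixed Lipschitz density
supported in the unit ball of $\rr^{n-1}$. For every outcome, $y_i'$ has
H\"older norm $\|y_i'\|_{C^{0.01}}\le C\sum_j\delta_j^{0.01}$, which is
small when $\ell_0$ is large.

By compactness, there are $c>0$ and a finite set $\Xi$ of rotations with
the following property. For any $|\cV|$ unit vectors, the first column of
some $O\in\Xi$ has inner product at least $c$ in modulus with each of
them. Given $\varrho>0$, tile $\rr^n$ by cubes $Y$ with side
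$\varrho/(3\sqrt n)$ and centers $z_Y$, and put
\[
\cT_{Y,O}(x)\triangleq z_Y+\varrho\,O\big(x-(\tfrac12,\ldots,\tfrac12)\big),
\qquad\text{so that}\quad
Y\subseteq\cT_{Y,O}\big([\tfrac13,\tfrac23]^n\big).
\]
The trajectory $x_d$ runs through the arcs $\cT_{Y,O}\circ\gamma_i$, each
in unit time, for all $i$, all $O\in\Xi$, and all $Y$ that meet $Q$.
Cubic Hermite segments join them into a closed $C^1$ curve. The
parameters $\ell_0$, $m$, and $\varrho$ are selected in the next section.

\section{Excitation Analysis}

Fix a smooth weight $0\le w\le1$ that is supported in
$[\frac14,\frac34]^n$ and equals $1$ on $[\frac13,\frac23]^n$. Define
measures $\mu$ and $\mu_0$ by
\[
\int F\,d\mu\triangleq\frac1m\sum_i\int_0^1(wF)(\gamma_i(t))\,dt,
\qquad d\mu_0\triangleq w\,dx.
\]
Given $\Lambda_0\ge1$, let $\cP$ be the set of pairs $(p,q)$ of functions
on $U$ whose values and gradients are bounded by $\Lambda_0$, whose
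gradients are $\Lambda_0$-Lipschitz, and for which $|\partial_tp|$,
$|\partial_tq|$, and $|\nabla p\wedge\nabla q|$ are at least
$1/\Lambda_0$. For such a pair, let
\[
B(g,h)\triangleq\int g(p)h(q)\,d\mu,\qquad
B_0(g,h)\triangleq\int g(p)h(q)\,d\mu_0.
\]
The first goal is to make $B-B_0$ small in norm for all pairs at once.

Until the end of the proof of Theorem \ref{thm:arcs}, $C$ and $c$ depend
only on $n$ and $\Lambda_0$. A number $\epsilon\in(0,1)$ is fixed first,
then $\ell_0$ is taken large, and then $m\to\infty$. An event is
\emph{likely} if it contains an event whose probability tends to one.

\subsection{Elementary Estimates}

For large $\ell_0$, the functions $p$ and $q$ are monotone along each
possible arc and its small translates, with slopes between
$1/(2\Lambda_0)$ and $2\Lambda_0$ in modulus. Three facts are used
repeatedly.
\begin{itemize}
\item[(F1)] On a subarc with $p$-range $I$ and $q$-range $I'$, one has
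$\int|g(p)h(q)|dt\le C\|g\|_I\|h\|_{I'}$. In particular,
$|B(g,h)|\le C\|g\|\|h\|$.
\item[(F2)] The map $(p,q)$ carries Lebesgue measure on the part of $U$
in a ball of radius $r\le C$ to a measure with density at most
$Cr^{n-2}$. Indeed, on balls of a fixed small radius, $p$, $q$, and $n-2$
linear functions are uniformly bi-Lipschitz coordinates.
\item[(F3)] Given $s\le\frac12$ and $N$ balls of radius $C\sqrt s$ with
centers in $U$, there is a \emph{net} of at most $s^{-CN}$ members of
$\cP$ such that every pair in $\cP$ is within $Cs$ of a member on these
balls. To obtain it, round the values and gradients at the centers to
multiples of $s$, and keep one pair for each outcome. The centers are
first rounded to a finite grid, so that the net depends measurably on
them.
\end{itemize}

A \emph{$j$-cell} is a dyadic interval of length $\delta_j$. Let $V_j$ be
the space of $L^2$ functions that are constant on $j$-cells, and let
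$\Pi_j$ be the orthogonal projection onto it. A \emph{$j$-piece}
$P=(i,a)$ is the restriction of $\gamma_i$ to
$[a\delta_j,(a+1)\delta_j)$, where $0\le a<1/\delta_j$. Write
$\omega_P\triangleq\omega_{i,j,a}$. The $j$-pieces are divided into three
\emph{classes} according to $a$ modulo $3$. Among the variables of the
class of $P$, only $\omega_P$ affects $\gamma_i$ on
$[(a-1)\delta_j,(a+1)\delta_j]$, and it acts there by a translation.

Let $\gamma_i^{<j}$ be \eqref{eq:arcs} with only the levels below $j$, so
that $|\gamma_i-\gamma_i^{<j}|\le\delta_j$. The bipartite multigraph
$\cG_j(p,q)$ has a copy of the $j$-cells on each side. It has one edge
for each $j$-piece $(i,a)$, joining the cells that contain the values of
$p$ and $q$ at $\gamma_i^{<j}(a\delta_j)$. This graph does not depend on
the levels $j$ and above. Each arc contributes at most $C$ edges at any
vertex.

\begin{lem}\label{lem:lln}
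It is likely that the following hold for all $(p,q)\in\cP$.
\begin{itemize}
\item[(a)] For $j\in\{0,1\}$ and $j$-cells $I,I'$, at most $Cm\delta_j$
of the $j$-pieces meet $\{p\in I,\ q\in I'\}$.
\item[(b)] $|B(g,h)-B_0(g,h)|\le\epsilon\|g\|\|h\|$ for $g,h\in V_1$.
\item[(c)] $|\int F(p)\,d(\mu-\mu_0)|\le\epsilon\|F\|_{L^1}$ for
$F\in L^1(\rr)$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
The arcs are independent and identically distributed. Their mean
occupation measure has density at most $1$, and exactly $1$ on the
support of $w$. By the law of large numbers, the empirical occupation
measure converges to it, uniformly on test functions with bounded
Lipschitz norm. By (F2), the indicator of $\{p\in I,q\in I'\}$, for any
intervals $I,I'$, lies between two such functions with nearly equal
integrals, uniformly over $\cP$. This gives (b), because only finitely
many cells matter. A piece counted in (a) has mass $\delta_j/m$ and lies
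in an enlarged set of the same form with volume at most $C\delta_j^2$,
which gives (a). Finally, the images of $\mu$ and $\mu_0$ under $p$ have
densities with $C^{0.01}$ norm at most $C$, since $w$ vanishes near the
ends of the arcs. Their weak convergence, which is uniform in $p$,
therefore implies uniform convergence of the densities. This gives (c).
\end{IEEEproof}

Let $\vartheta(s)\triangleq\max(1-|s|,0)$. At each level $j$, one has
$B=\frac1m\sum_PB_P$, where
\[
B_P(g,h)\triangleq\int_0^1\vartheta(t/\delta_j-a)\,
\big(w\,g(p)\,h(q)\big)(\gamma_i(t))\,dt .
\]
Let $\E_P$ denote expectation in $\omega_P$ alone, and define the locally
averaged form $\bar B_j\triangleq\frac1m\sum_P\E_PB_P$.

\begin{lem}\label{lem:mean}
Suppose that $\Pi_{j+1}g=0$, or that $\{g\ne0\}$ meets each $j$-cell in
measure at most $C\delta_j^{1.03}$. Then
$|\bar B_j(g,h)|\le\epsilon\|g\|\|h\|$. Also,
$|B_0(g,h)|\le\epsilon\|g\|\|h\|$ if $\Pi_1g=0$ or $\Pi_1h=0$.
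\end{lem}
\begin{IEEEproof}
Put $r=r_j$. Integrating against the density of $\omega_P$ gives
$\bar B_j(g,h)=\frac1m\sum_i\int W_i\,g(p)h(q)\,dx$. Here $W_i$ is
supported in the part of the tube $|y-y_i(t)|\le2r$ inside the support of
$w$, and it satisfies $0\le W_i\le Cr^{1-n}$ and
$|\nabla W_i|\le Cr^{-n}$.

If $\Pi_{j+1}g=0$, then $g$ has a primitive $F$ with
$\|F\|\le\delta_{j+1}\|g\|$. Let $X$ be the Lipschitz vector field in the
span of $\nabla p$ and $\nabla q$ with $X\cdot\nabla p=1$ and
$X\cdot\nabla q=0$. For smooth $h$, and by density for all $h$,
\[
\int W_i\,g(p)h(q)\,dx=-\int\operatorname{div}(W_iX)\,F(p)h(q)\,dx .
\]
The tube is a union of translates of the arc, so (F1) bounds this by
$C(\delta_{j+1}/r)\|g\|\|h\|\le C\delta_j^{0.18}\|g\|\|h\|$. The same
computation with $w$ in place of $W_i$ bounds $B_0$ by
$C\delta_1\|g\|\|h\|$.

In the remaining case, cut the tube into slabs of $t$-length $r$. On the
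$p$-range of a slab, $\{g\ne0\}$ has measure at most
$C\delta_j^{0.01}r$. The $q$-ranges of the slabs have bounded overlap, so
(F2) gives
$\int W_i1_{\{g(p)\ne0\}}h(q)^2\le C\delta_j^{0.01}\|h\|^2$. Since
$\int W_i\,g(p)^2\le C\|g\|^2$, the Cauchy-Schwarz inequality completes
the proof.
\end{IEEEproof}

\subsection{Estimates That Hold for All Pairs}

\begin{lem}\label{lem:sparse}
It is likely that, for all $j$ and all $(p,q)\in\cP$, every subgraph of
$\cG_j(p,q)$ on at most $\ell_j+1$ vertices has spectral radius at most
$C\sqrt\epsilon\,m$.
\end{lem}
\begin{IEEEproof}
It suffices to exclude nonempty subgraphs of this size in which every
vertex meets edges from at least $\epsilon m$ different arcs. If there
are none, successive removal of vertices orients any subgraph of this
size with out-degrees at most $C\epsilon m$. The in-degrees are at most
$Cm$, and the Schur test gives the bound.

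Suppose that such a subgraph exists, and let $\mathcal Z$ be the set of
initial points of its pieces, labeled by their arcs. For $l\le j$, let
$N_l$ be the number of $l$-cells that meet $p(\mathcal Z)$ plus the
number that meet $q(\mathcal Z)$. Then $N_j\le C\ell_j$. Each of the
$N_l$ cells is within $C\delta_l$ of values taken on $\mathcal Z$ on
$\epsilon m$ different arcs. By monotonicity along the arcs,
\begin{equation}\label{eq:core}
\mathcal Z\text{ meets at least }c\epsilon mN_l\text{ of the
$l$-pieces, and at most }CN_l\text{ on each arc.}
\end{equation}
For $l\le1$, Lemma \ref{lem:lln}(a) gives
$c\epsilon mN_l\le CN_l^2m\delta_l$, so $N_l\ge c\epsilon/\delta_l$. Let
$K\triangleq C_0/\epsilon$, where $C_0\ge2$ is fixed below. Since
$N_0\le C/\delta_0$, it follows that $N_1\ge KN_0$ if $j\ge1$. On the
other hand, $K^jN_0\ge c\epsilon2^{j+\ell_0}>C\ell_j\ge N_j$. Hence there
is an $l$ with $1\le l<j$ such that, with $N\triangleq N_l$,
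\begin{equation}\label{eq:stall}
N_{l-1}\le N/K,\qquad N_{l+1}\le KN.
\end{equation}

Fix $l$ and $N$. It remains to bound the probability that some $(p,q)$
and $\mathcal Z$ satisfy \eqref{eq:stall}, and satisfy \eqref{eq:core} at
the levels $l-1$ and $l$. One class contains at least $c\epsilon mN$ of
the $l$-pieces that meet $\mathcal Z$. Fix a class, and condition on all
variables outside it. Make a record of three items:
\begin{itemize}
\item the $(l+1)$-cells that meet $p(\mathcal Z)$ and those that meet
$q(\mathcal Z)$;
\item the $(l-1)$-pieces that meet $\mathcal Z$;
\item a member $(\bar p,\bar q)$ of the net (F3) with $s=\delta_{l+1}$
that approximates $(p,q)$ on these pieces.
\end{itemize}
One ball per piece suffices for the net, because
$\delta_{l-1}^2\le\delta_{l+1}$. Its center is taken on $\gamma_i^{<l}$,
so it is fixed by the conditioning. The number of possible records is at
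most
\begin{equation}\label{eq:records}
\delta_l^{-C(KN+mN/K)}.
\end{equation}

Given a record, call an $l$-piece $P$ of the class a \emph{hit} if, at
one of its points, $\bar p$ and $\bar q$ are both within $C\delta_{l+1}$
of their recorded cells. Every piece of the class that meets
$\mathcal Z$ is a hit, and the hits are conditionally independent. Let
$n_P$ count the recorded cells within $C\delta_l$ of the ends of $P$ in
$\cG_l(\bar p,\bar q)$. Then $\sum_Pn_P\le CmKN$.

A hit on one given pair of cells forces $P$ to spend time at least
$\delta_{l+1}$ in a set $\{\bar p\in I,\bar q\in I'\}$ with
$|I|,|I'|\le C\delta_{l+1}$. The part of this set that $P$ can reach lies
in a ball of radius $Cr_l$. By (F2), the expected time spent there is at
most $Cr_l^{1-n}r_l^{n-2}\delta_{l+1}^2$. Markov's inequality yields
\[
\Pr(P\text{ is a hit})\le Cn_P^2\,\delta_{l+1}/r_l\le
Cn_P^2\,\delta_l^{0.18}.
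\]
For a suitable $C$, the pieces with $n_P>CK/\epsilon$ supply at most half
of the required hits. At most $CmKN$ pieces have $n_P\ge1$. The
probability of the required number of hits is therefore at most
\[
2^{CmKN}\big(C(K/\epsilon)^2\delta_l^{0.18}\big)^{c\epsilon mN}
\le\delta_l^{\,c'\epsilon mN}
\]
for large $\ell_0$, where $c'>0$ does not depend on $C_0$. Choose $C_0$,
and then $m$, so large that \eqref{eq:records} is at most
$\delta_l^{-c'\epsilon mN/2}$. The total probability is then at most
$3\sum_{l,N\ge1}\delta_l^{\,c'\epsilon mN/2}$, which tends to zero.
\end{IEEEproof}

The next lemma converts sparsity into cancellation. Scalar estimates of
this kind are the subject of \cite{LS,TwoSided}. A direct proof of the
block form is included.

\begin{lem}\label{lem:trace}
Let a finite bipartite multigraph have degrees at most $\Delta$, and let
its subgraphs on at most $\ell+1$ vertices have spectral radius at most
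$\rho$. Attach Hilbert spaces of total dimension $N$ to the vertices, and
to each edge $P$ attach a contraction $M_P$ from its left end to its
right end. If the $\zeta_P$ are independent and uniform on the unit
circle, then
$\E\|\sum_P\zeta_PM_P\|\le N^{1/(2\ell)}(\sqrt{8\Delta}+\rho)$.
\end{lem}
\begin{IEEEproof}
Expand
$\E\operatorname{tr}(\sum_P\zeta_PM_P+\bar\zeta_PM_P^*)^{2\ell}$ over
closed walks. A walk contributes only if it crosses each edge equally
often in both directions, and it then contributes at most the dimension
at its starting vertex. It suffices to show that at most
$(\sqrt{8\Delta}+\rho)^{2\ell}$ such walks start at a given vertex.

For each walk, choose a spanning tree of the edges that it uses. This
tree has $s\le\ell$ edges. Mark one crossing of each tree edge in each
direction. Record the marked times, the tree, and the order of the marked
exits at each vertex. There are $\binom{2\ell}{2s}$ choices of times.
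There are at most $(4\Delta)^s$ rooted trees with ordered children, and
at most $2^s$ ways to insert the parent edges into these orders.

Fix a record. Let $\rho'\le\rho$ and $\pi>0$ be the Perron eigenvalue and
eigenvector of the subgraph induced on the vertices of the tree. Generate
a random walk that follows the record at marked times. At other times it
takes each edge from the current vertex $v$ to a vertex $v'$ of the tree
with probability $\pi(v')/(\rho'\pi(v))$. For a walk with this record,
the unmarked steps also cross each edge equally often in both directions,
so the ratios cancel. The walk thus has probability
$(\rho')^{-(2\ell-2s)}$, and at most $\rho^{2\ell-2s}$ walks share the
record. Summing $\binom{2\ell}{2s}(8\Delta)^s\rho^{2\ell-2s}$ over $s$
gives the claim.
\end{IEEEproof}

Call $g$ \emph{$j$-flat} if $\|g\|\le1$ and
$\|g\|_I^2\le\delta_j^{0.73}$ on every $j$-cell $I$. Call $g$
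\emph{$j$-thin} if it is supported on at most $\delta_j^{-0.75}$ of the
$j$-cells. Flat functions depend on enough independent variables to allow
a union bound over $\cP$. Thin functions are passed to a coarser level.

\begin{lem}\label{lem:flat}
It is likely that $|B(g,h)-\bar B_j(g,h)|\le C\sqrt\epsilon$ for all $j$,
all $(p,q)\in\cP$, and all $g,h\in V_{j+2}$ of norm at most $1$, one of
which is $j$-flat.
\end{lem}
\begin{IEEEproof}
By the symmetry of $\cP$, assume that $g$ is flat. Fix $j$ and a class of
$j$-pieces, and condition on all variables outside the class. The forms
$B_P$ of the class are then independent. Fix a pair whose graph satisfies
the bound in Lemma \ref{lem:sparse}. Let $Z$ be the supremum of
$\frac1m\sum_P(B_P-\E_PB_P)(g,h)$ over the admitted $g$ and $h$, where
the sum is over the class.

Symmetrization by signs, followed by Jensen's inequality with
$\E[\zeta\mid\operatorname{sgn}\operatorname{Re}\zeta]
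=\frac2\pi\operatorname{sgn}\operatorname{Re}\zeta$, gives
$\E Z\le\frac Cm\E\|\sum_P\zeta_PB_P\|$, where the norm is taken on
$V_{j+2}$. Each $B_P$ has norm at most $C$ and involves only cells within
$C\delta_j$ of the ends of $P$. Splitting it according to the offsets of
these cells gives at most $C$ block operators, each on a copy of
$\cG_j(p,q)$. The relevant dimension is at most
$C/\delta_{j+2}\le4^{\ell_j}$. Lemma \ref{lem:trace} with $\ell=\ell_j$
now gives $\E Z\le C(m^{-1/2}+\sqrt\epsilon)\le C\sqrt\epsilon$.

Let $(g,h)$ attain $Z$. By (F1), changing $\omega_P$ lowers $Z$ by at
most $C/m$ times the product of the norms of $g$ and $h$ near the ends of
$P$. Flatness and the degree bound give
$\sum_P(Z-Z_P)^2\le C\delta_j^{0.73}/m$. By \eqref{eq:conc},
\begin{equation}\label{eq:tail}
\Pr(Z>C\sqrt\epsilon)\le\exp(-c\epsilon m\delta_j^{-0.73}).
\end{equation}

Take the net (F3) with $s=\delta_j^{1.45}$ on $Cm\delta_j^{-0.725}$ balls
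that cover the $\delta_j$-neighborhoods of the arcs $\gamma_i^{<j}$. The
logarithm of its size is at most $Cm\ell_j\delta_j^{-0.725}$. For large
$\ell_0$, the sum of \eqref{eq:tail} over the net, the three classes, and
all $j$ tends to zero as $m\to\infty$. Together with Lemma
\ref{lem:sparse}, this proves the claim for all members of the nets.

Finally, suppose that $|p-\bar p|\le Cs$ on an arc, and let
$g\in V_{j+2}$. Then $g(p)$ and $g(\bar p)$ differ only where $p$ is
within $Cs$ of an endpoint of a $(j+2)$-cell. Hence
\[
\int|g(p)-g(\bar p)|^2dt\le C(s/\delta_{j+2})\|g\|^2\le
C\delta_j^{0.01}\|g\|^2.
\]
This holds for every value of the level-$j$ variables, and likewise for
$q$. Replacing a pair by its net member therefore changes $B$ and
$\bar B_j$ by at most $\epsilon$.
\end{IEEEproof}

\begin{lem}\label{lem:thin}
On the events of Lemmas \ref{lem:lln} and \ref{lem:flat},
$|B(g,h)|\le C\sqrt\epsilon\|g\|\|h\|$ whenever $g$ and $h$ are both
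$j$-thin for some $j$.
\end{lem}
\begin{IEEEproof}
Let $\kappa_j$ be the best constant at level $j$. Lemma \ref{lem:lln}(a)
and (F1) give $|B(1_Ig,1_{I'}h)|\le C\delta_0\|g\|_I\|h\|_{I'}$ for
$0$-cells $I$ and $I'$, so $\kappa_0\le C\delta_0^{0.25}$. Since
$\sum_j\ell_j^{-1/3}\le C\ell_0^{-1/3}$, it suffices to prove
\begin{equation}\label{eq:rec}
\kappa_{j+1}\le\max(\kappa_j,C\sqrt\epsilon)+C\ell_j^{-1/3}.
\end{equation}
Since $\mu$ is positive, it is enough to consider nonnegative
$(j+1)$-thin unit vectors $g$ and $h$. Give each $j$-cell $I$ the weight
\[
\|g\|_I^2+\delta_{j+1}^{0.75}\,
\#\{(j+1)\text{-cells in $I$ on which $g$ is not a.e.\ zero}\},
\]
and do the same for $h$ on a second copy of the cells. The total weight
is at most $4$. There are at least $\ell_j^{2/3}$ disjoint ranges
$(\tau\ell_j^{-3},\tau]$ with
$\delta_j^{0.74}\le\tau\le\delta_j^{0.73}$. For one such $\tau$, the
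cells with weight in this range have total weight at most
$4\ell_j^{-2/3}$. Deleting them changes $B(g,h)$ by at most
$C\ell_j^{-1/3}$. Let $g^\sharp,h^\sharp$ be the parts on cells of weight
above $\tau$, and let $g^\flat,h^\flat$ be the parts on cells of weight
at most $\tau\ell_j^{-3}$.

At most $4/\tau\le\delta_j^{-0.75}$ cells have weight above $\tau$.
Therefore $B(g^\sharp,h^\sharp)\le\kappa_j\|g^\sharp\|\|h^\sharp\|$. By
(F1),
\[
B(g^\sharp,h^\flat)\le
C\sum_I\|g^\sharp\|_I\,(\tau\ell_j^{-3})^{1/2}\le C\ell_j^{-3/2},
\]
and the same holds for $B(g^\flat,h^\sharp)$. Since
$\|g^\sharp\|\|h^\sharp\|+\|g^\flat\|\|h^\flat\|\le1$, \eqref{eq:rec}
will follow from
\begin{equation}\label{eq:light}
B(g^\flat,h^\flat)\le C\sqrt\epsilon\,\|g^\flat\|\|h^\flat\|+C/\ell_j.
\end{equation}

This is clear if either norm is at most $1/\ell_j$. Otherwise, define
$\bar g\in V_{j+1}$ to have the value
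$\delta_{j+1}^{-1/2}\|g^\flat\|_{I^+}$ on each $(j+1)$-cell $I$, where
$I^+$ is the $2\Lambda_0\delta_{j+1}$-neighborhood of $I$. Define
$\bar h$ in the same way. Then
$\|g^\flat\|\le\|\bar g\|\le C\|g^\flat\|$, and similarly for $\bar h$.
The weight $w$ varies by at most $C\delta_{j+1}$ on a $(j+1)$-piece.
Applying (F1) on each such piece gives
\[
B(g^\flat,h^\flat)\le CB(\bar g,\bar h)+C\delta_{j+1}.
\]
The squared norm of $\bar g/\|\bar g\|$ on a $j$-cell is at most
$C\tau/\ell_j$, so this function is $j$-flat. Its support meets a
$j$-cell in measure at most
$C\tau\delta_{j+1}^{0.25}\le C\delta_j^{1.03}$. Lemmas \ref{lem:mean} and
\ref{lem:flat} give
$B(\bar g,\bar h)\le C\sqrt\epsilon\|\bar g\|\|\bar h\|$, which proves
\eqref{eq:light}.
\end{IEEEproof}

\begin{thm}\label{thm:arcs}
Let $n\ge2$, $\Lambda_0\ge1$, and $\epsilon'>0$, and let $\ell_0$ be
sufficiently large. With probability tending to one as $m\to\infty$, the
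arcs \eqref{eq:arcs} satisfy
\begin{equation}\label{eq:thm1}
\Big|\int g(p)h(q)\,d(\mu-\mu_0)\Big|\le\epsilon'\|g\|\|h\|,\qquad
\Big|\int F(p)\,d(\mu-\mu_0)\Big|\le\epsilon'\|F\|_{L^1}
\end{equation}
simultaneously for all $(p,q)\in\cP$, $g,h\in L^2(\rr)$, and
$F\in L^1(\rr)$.
\end{thm}
\begin{IEEEproof}
Work on the likely events above. The second inequality is Lemma
\ref{lem:lln}(c). The first rests on two estimates. For comparable
scales,
\begin{equation}\label{eq:band}
|B(g,h)|\le C\sqrt\epsilon\|g\|\|h\|\qquad
\text{if }g,h\in V_{j+2}\text{ and }\Pi_{j+1}g=0.
\end{equation}
To see this, normalize $g$ and write $g=g^\sharp+g^\flat$, where
$g^\sharp$ is the part on the $j$-cells with
$\|g\|_I^2>\delta_j^{0.73}$. Do the same for $h$. Lemma \ref{lem:thin}
bounds $B(g^\sharp,h^\sharp)$. Both parts of $g$ are annihilated by
$\Pi_{j+1}$, so Lemmas \ref{lem:mean} and \ref{lem:flat} bound
$B(g^\flat,h)$ and $B(g^\sharp,h^\flat)$.

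For separated scales,
\begin{equation}\label{eq:off}
|B(g,h)|\le C\delta_j^{0.01}\|g\|\|h\|\qquad
\text{if }\Pi_jg=0\text{ and }h\in V_{j-1}.
\end{equation}
On one arc, the substitution $s=p(\gamma_i(t))$ gives an integral
$\int g(s)W(s)h(\varphi(s))ds$, where $\|W\|_{C^{0.01}}\le C$ and
$\varphi$ is bi-Lipschitz. On a $j$-cell that $\varphi$ maps into a
single $(j-1)$-cell, $h\circ\varphi$ is constant. There the zero mean of
$g$ allows $W$ to be replaced by its oscillation, which is at most
$C\delta_j^{0.01}$. On the remaining cells, $h\circ\varphi$ has total
squared norm at most $C(\delta_j/\delta_{j-1})\|h\|^2$. This proves
\eqref{eq:off}. Both estimates also hold with $g$ and $h$ exchanged.

For general $g$, put $g_j\triangleq(\Pi_{j+1}-\Pi_j)g$, and define $h_j$
likewise. Telescoping gives
\[
B(g,h)-B(\Pi_1g,\Pi_1h)=\sum_{j\ge1}\big[B(g_j,h_{j-1}+h_j)
+B(g_{j-1},h_j)+B(g_j,\Pi_{j-1}h)+B(\Pi_{j-1}g,h_j)\big].
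\]
By \eqref{eq:band}, \eqref{eq:off}, and orthogonality, the right side is
at most $C(\sqrt\epsilon+\sum_j\delta_j^{0.01})\|g\|\|h\|$ in modulus. By
Lemmas \ref{lem:lln}(b) and \ref{lem:mean}, $B(\Pi_1g,\Pi_1h)$ is within
$3\epsilon\|g\|\|h\|$ of $B_0(g,h)$. Choosing $\epsilon$ with
$C\sqrt\epsilon\le\epsilon'$ completes the proof.
\end{IEEEproof}

\subsection{Persistence of Excitation}

\begin{thm}\label{thm:PE}
Fix the shape, the grid ranges, and $\Lambda,\sigma,\epsilon>0$. There
are a $T$-periodic $C^1$ trajectory $x_d$ and constants
$b,\beta,\beta_2>0$ such that, for every $\phi\in\cK$ and every $g\in H$,
\begin{equation}\label{eq:transfer}
\beta\Big(\int_{D_\sigma(\phi)}|J_\phi g|^2dx-\epsilon\|g\|^2\Big)
\le\int_0^T\chi_\phi(t)\,|J_\phi g(x_d(t))|^2dt\le\beta_2\|g\|^2.
\end{equation}
In particular, with $\epsilon=\sigma/2$ and
$\beta_1\triangleq\beta\sigma/2$, every $\sigma$-identifiable
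$\phi\in\cK$ satisfies
\begin{equation}\label{eq:PE}
\beta_1\|g\|^2\le\|S_\phi g\|^2\le\beta_2\|g\|^2
\qquad\text{for all }g\in\cW.
\end{equation}
\end{thm}
\begin{IEEEproof}
Here $C$ and $c$ depend only on the shape, the grid ranges, $\Lambda$,
and $\sigma$. Use the trajectory of Section \ref{sec:design}. Fix $\phi$,
and consider only the cubes $Y$ that meet $D_\sigma(\phi)$. At a point of
$Y\cap D_\sigma(\phi)$, all node gradients have norm at least $c$. Choose
$O\in\Xi$ for their directions, and write $\cT=\cT_{Y,O}$ and
$U_Y=\cT(U)$. For small $\varrho$, any two of the functions
\[
p_v\triangleq\big(\eta_v\circ\cT-\eta_v(\cT(0))\big)/\varrho,
\qquad v\in\cV,
\]
form a pair in $\cP$, with $\Lambda_0$ independent of $\phi$, $Y$, and
$\varrho$. Fix arcs that satisfy \eqref{eq:thm1} for this $\Lambda_0$,
and set $b\triangleq\varrho/(2\Lambda_0)$. The speed condition in
$\chi_\phi$ then holds on all the arcs $\cT\circ\gamma_i$.

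Let $\mu_Y$ and $\mu_{0,Y}$ be $\varrho^n$ times the images of $\mu$ and
$\mu_0$ under $\cT$. The measure $\mu_{0,Y}$ dominates Lebesgue measure
on $Y$. Define
\[
E_{Y,v}\triangleq\varrho^{n-1}\sum_{v(\alpha)=v}
\|g_\alpha\|^2_{\eta_v(U_Y)},\qquad\text{so that}\quad
\int g_\alpha(\eta_{v(\alpha)})^2\,d(\mu_Y+\mu_{0,Y})\le
CE_{Y,v(\alpha)}.
\]
Expand $|J_\phi g|^2$ by \eqref{eq:J}, and replace each $A_\alpha(x)$ by
$A_\alpha(z_Y)$. Under either measure this costs at most
$C\varrho\sum_vE_{Y,v}$. Apply the first inequality in \eqref{eq:thm1} to
pairs of edges that leave different nodes. Apply the second, with
$F=g_\alpha g_{\alpha'}$, to pairs that leave the same node. After
rescaling, this gives
\begin{equation}\label{eq:cube}
\int|J_\phi g|^2d\mu_Y\ge\int_Y|J_\phi g|^2dx
-C(\epsilon'+\varrho)\sum_vE_{Y,v}.
\end{equation}

Say that $Y$ \emph{borders} $v$ if $\eta_v(U_Y)$ contains an endpoint of
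$I_v$. At a point of $U_Y\setminus D(\phi)$, some $\eta_v$ lies outside
$I_v$. Then $Y$ borders $v$, and the terms of \eqref{eq:J} with
$v(\alpha)=v$ vanish at that point. Hence
\begin{equation}\label{eq:border}
\int_{U_Y\setminus D(\phi)}|J_\phi g|^2d\mu_Y\le
C\sum_{v:\,Y\text{ borders }v}\ \sum_{v'\ne v}E_{Y,v'}.
\end{equation}

The sets $U_Y$ lie in a bounded region where
$|\nabla\eta_v\wedge\nabla\eta_{v'}|\ge\sigma/2$. By the volume estimate
in (F2), a given number lies in $\eta_v(U_Y)$ for at most
$C\varrho^{1-n}$ cubes. If a value of a second node is also prescribed,
at most $C\varrho^{2-n}$ cubes remain. Therefore
$\sum_{Y,v}E_{Y,v}\le C\|g\|^2$, and the right side of \eqref{eq:border}
sums over $Y$ to at most $C\varrho\|g\|^2$. The measure $\sum_Y\mu_Y$ is
at most $\varrho^n/m$ times the occupation measure of $x_d$ on the
selected arcs. Summing \eqref{eq:cube} thus yields
\[
\frac{\varrho^n}{m}\|S_\phi g\|^2\ge
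\int_{D_\sigma(\phi)}|J_\phi g|^2dx-C(\epsilon'+\varrho)\|g\|^2.
\]
Choose $\epsilon'$ and $\varrho$ with $C(\epsilon'+\varrho)\le\epsilon$.
This proves the lower bound with $\beta=m\varrho^{-n}$.

The functions $t\mapsto\frac{d}{dt}\eta_v(x_d(t))$ are equicontinuous
over $\phi\in\cK$. Split $[0,T]$ into a fixed number of intervals on
which they all vary by at most $b/2$. If $\chi_\phi$ is not identically
zero on such an interval, then every $\eta_v\circ x_d$ is monotone there
with speed at least $b/2$. A change of variables gives the upper bound.
\end{IEEEproof}

Suppose that $g$ is a spline perturbation with weight vector $\theta$ in
the B-spline basis scaled by $\sqrt G$. Then $J_\phi g=\Phi'\theta$ and
$c|\theta|\le\|g\|\le C|\theta|$ \cite{deBoor}. Thus \eqref{eq:PE} is the
classical PE condition
\[
c\beta_1|\theta|^2\le\theta^\top\Big(\int_t^{t+T}\chi_\phi\,
\Phi'^\top\Phi'\,ds\Big)\theta\le C\beta_2|\theta|^2
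\]
for normalized weights. The trajectory, the window, and the constants are
the same for all $G$ and all $\sigma$-identifiable weight estimates in
$\cK$.

\section{Stability Analysis}

Let $\tilde\phi\triangleq\phi^*-\hat\phi\in H$, with suprema taken over
the grid ranges. Since $\tilde\phi$ is bounded in $C^{1,1}$, the
one-dimensional Gagliardo-Nirenberg inequalities give
$\|\tilde\phi\|_\infty\le C\|\tilde\phi\|^{4/5}$ and
$\|\tilde\phi'\|_\infty\le C\|\tilde\phi\|^{2/5}$. For
$x\in D(\hat\phi)$, let $\eta^*$ and $\hat\eta$ be the values of the node
$v(\alpha)$ in the two networks. Then
\[
\phi^*_\alpha(\eta^*)-\hat\phi_\alpha(\hat\eta)
=\tilde\phi_\alpha(\hat\eta)+\hat\phi'_\alpha(\hat\eta)(\eta^*-\hat\eta)
+O\big(\|\tilde\phi'\|_\infty|\eta^*-\hat\eta|+|\eta^*-\hat\eta|^2\big).
\]
Induction over the layers first gives
$|\eta^*-\hat\eta|\le C\|\tilde\phi\|_\infty$, and then
\begin{equation}\label{eq:taylor}
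\Phi(x,\phi^*)-\Phi(x,\hat\phi)=J_{\hat\phi}\tilde\phi(x)+R(x),\qquad
|R(x)|\le C\|\tilde\phi\|^{6/5}\quad\text{on }D(\hat\phi).
\end{equation}
The remainder is superlinear with a constant that does not involve $G$.
Let $\bar\Phi$ be a bound for $|\Phi|$ on $\mathcal X\times\cK$.

\begin{thm}\label{thm:stab}
Let Assumptions \ref{as:model} and \ref{as:ident} hold, and let $x_d$ be
the trajectory of Theorem \ref{thm:PE} with $\epsilon=\sigma/2$. Use
\eqref{eq:law} and \eqref{eq:u} with the gains
\begin{equation}\label{eq:gains}
k_s\ge2\bar\Phi+\bar d+1,\qquad\Gamma=1/\beta_2.
\end{equation}
Then $e(t)=0$ for all $t\ge|e(0)|$. Moreover, there are constants
$r_*,C>0$, independent of $G$ and $\phi^*$, with the following property.
If $\|\tilde\phi_0\|+\varepsilon_G+\bar d\le r_*$, then for all $i\ge0$,
\begin{align}
\|\tilde\phi_i\|&\le\Big(1-\frac{\beta_1}{4\beta_2}\Big)^{i}
\|\tilde\phi_0\|+C(\varepsilon_G+\bar d),\label{eq:conv}\\
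\|\Phi(\cdot,\phi^*)-\Phi(\cdot,\hat\phi_i)\|_{D_\sigma(\phi^*)}
&\le C\|\tilde\phi_i\|.\label{eq:drift}
\end{align}
\end{thm}
\begin{IEEEproof}
The projection keeps $\hat\phi$ in $\cK$. While $x\in\mathcal X$,
\eqref{eq:err} and \eqref{eq:gains} give
$\frac{d}{dt}\frac12|e|^2\le-k_e|e|^2-|e|$ almost everywhere. Hence $x$
stays in $\mathcal X$, and $e$ vanishes from time $|e(0)|$ on. After
$t_0$, therefore, $x=x_d$ and $\dot e=0$. By \eqref{eq:err} and
\eqref{eq:taylor},
\[
\chi\nu_i=S\tilde\phi_i+\chi(R+\varepsilon+d),\qquad
S\triangleq S_{\hat\phi_i},\quad\chi\triangleq\chi_{\hat\phi_i}.
\]
If $\|\tilde\phi_i\|\le\sigma$, then \eqref{eq:PE} applies to
$\hat\phi_i$ and $\tilde\phi_i\in\cW$. Since $\Gamma\|S\|^2\le1$,
\[
\|\tilde\phi_i-\Gamma S^*S\tilde\phi_i\|^2\le
\|\tilde\phi_i\|^2-\Gamma\|S\tilde\phi_i\|^2
\le(1-\beta_1/\beta_2)\|\tilde\phi_i\|^2.
\]
The projection is nonexpansive and moves $\phi^*$ by $\varepsilon_G$.
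Consequently,
\[
\|\tilde\phi_{i+1}\|\le\Big(1-\frac{\beta_1}{2\beta_2}\Big)
\|\tilde\phi_i\|+C\|\tilde\phi_i\|^{6/5}+C\bar d+\varepsilon_G.
\]
Choose $r\le\sigma$ with $Cr^{1/5}\le\beta_1/(4\beta_2)$. For small
$r_*$, the ball $\|\tilde\phi\|\le r$ is invariant, and iteration gives
\eqref{eq:conv}. On $D(\phi^*)$, the Lipschitz bounds on $\hat\phi_i$
give
$|\Phi(x,\phi^*)-\Phi(x,\hat\phi_i)|\le
C\sum_\alpha|\tilde\phi_{i,\alpha}(\eta^*_{v(\alpha)}(x))|$. Each
$\eta_v^*$ carries Lebesgue measure on $D_\sigma(\phi^*)$ to a measure
with bounded density, which gives \eqref{eq:drift}.
\end{IEEEproof}

When $\bar d=0$ and $\varepsilon_G=O(G^{-k-1})$, all edge functions are
therefore recovered to accuracy $O(G^{-k-1})$ after $O(\log G)$ laps of
the same orbit.

\section{Examples}\label{sec:ex}

\subsection{Verification of the Identifiability Assumption}

Call $x\in D(\phi)$ \emph{regular} if the node gradients at $x$ are
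pairwise linearly independent. Let $\mathcal N(\phi)$ be the space of
$g\in H$ with $J_\phi g=0$ almost everywhere on $D(\phi)$. These are the
directions that data on the operating region cannot detect to first
order. The following criterion is in the spirit of the closed-range
results of \cite{VH}, and it applies to any shape.

\begin{prop}\label{prop:crit}
Let $\phi\in\cK$, and let almost every point of $D(\phi)$ be regular.
Suppose that, for each $v\in\cV$, each $s\in I_v$, and each nonzero
vector $(c_\alpha)_{v(\alpha)=v}$, there is a regular point $x$ with
\[
\eta_v(x)=s,\qquad
\eta_{v'}(x)\in\operatorname{int}I_{v'}\ \ (v'\ne v),\qquad
\textstyle\sum_{v(\alpha)=v}c_\alpha A_\alpha(x)\ne0.
\]
Then $\mathcal N(\phi)$ is finite-dimensional. If
$\cW\cap\mathcal N(\phi)=\{0\}$, then Assumption \ref{as:ident} holds
with $\phi^*=\phi$ for some $\sigma>0$.
\end{prop}
\begin{IEEEproof}
Let $\phi^i\in\cK$ tend to $\phi$ in $H$, and let $\sigma_i\to0$. Let
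$g^i$ be unit vectors with weak limit $g$ and with
$\int_{D_{\sigma_i}(\phi^i)}|J_{\phi^i}g^i|^2\to0$. It suffices to show
that $g\in\mathcal N(\phi)$ and $g\ne0$. This excludes both an infinite
orthonormal sequence in $\mathcal N(\phi)$ and a sequence that violates
Assumption \ref{as:ident}.

Along a subsequence, the edges converge locally in $C^1$. The limit
agrees with $\phi$ on the grid ranges, so it may be taken to be $\phi$.
Near a regular point, any one or two nodes are part of a $C^1$ coordinate
system. They therefore carry uniformly convergent continuous densities
supported there to uniformly convergent continuous densities. Testing
$J_{\phi^i}g^i$ against continuous bumps, at regular points where all
nodes are interior to their ranges, gives $g\in\mathcal N(\phi)$.

Suppose that $g=0$, and fix $v$ and $s\in I_v$. Finitely many of the
points in the hypothesis serve all vectors $(c_\alpha)$. Let $\zeta\ge0$
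be a sum of small bumps at these points. Let $J^i_v$ be the part of
$J_{\phi^i}g^i$ with $v(\alpha)=v$. For large $i$, $\zeta J_v^i$ vanishes
outside $D_{\sigma_i}(\phi^i)$, so
$\int\zeta J_v^i\cdot J_{\phi^i}g^i\to0$. For $v'\ne v$, the integral
$\int\zeta J_v^i\cdot J_{v'}^i$ is a bilinear form in $g^i$ whose kernel
converges uniformly to a continuous, hence compact, kernel. It therefore
tends to zero, and so $\int\zeta|J^i_v|^2\to0$.

The last integral is a one-dimensional quadratic form in
$(g^i_\alpha)_{v(\alpha)=v}$. Its matrix weight converges uniformly to a
continuous weight that is positive definite at $s$. Hence these
$g^i_\alpha$ tend to zero in $L^2$ near $s$. Compactness of the grid
ranges gives $\|g^i\|\to0$, which is a contradiction.
\end{IEEEproof}

\begin{prop}\label{prop:deep}
For every $n\ge2$ and $L\ge2$, there are grid ranges, a bound $\Lambda$,
and a network of shape $[n,\ldots,n]$ with $L$ layers that satisfies
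Assumption \ref{as:ident} with $\cW=\cW_0$. All nearby networks in $\cK$,
including smooth ones, then satisfy it as well.
\end{prop}
\begin{IEEEproof}
Let $N\triangleq|\cV|$. Start from a generic linear network
$\phi^0_\alpha(s)=a_\alpha s$. Its weights are nonzero, its layer
matrices are invertible, and its node gradients are pairwise independent.
Let $I_v$ be the range of $\eta_v$ on the unit ball. On the diameter
parallel to $\nabla\eta_v$, slightly extended, $\eta_v$ covers $I_v$ and
the other nodes stay interior. The vectors $A_\alpha$ with $v(\alpha)=v$
are the columns of an invertible matrix. Thus Proposition \ref{prop:crit}
applies to $\phi^0$ and to its small $C^1$ perturbations.

Let $\mathcal D_v$ be a product of $N-1$ directional derivatives, one for
each $v'\ne v$, in a direction that annihilates $\eta_{v'}$ but not
$\eta_v$. Applying $\mathcal D_v$ to \eqref{eq:J} shows that
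$\mathcal N(\phi^0)$ consists of polynomials of degree below $N$.

For each hidden node $v$, choose $N$ distinct interior points $s_l$ of
$I_v$. On one edge leaving $v$, put
$\psi_\alpha(s)=\sum_l(s-s_l)_+^2$, continued affinely outside $I_v$. Put
$\psi_\alpha=0$ on all other edges, and let
$\phi^\tau\triangleq\phi^0+\tau\psi$. It suffices to show that
$\mathcal N(\phi^\tau)\cap\cW_0=\{0\}$ for small $\tau>0$.

If not, there are unit vectors $z^\tau+h^\tau$ in this intersection along
a sequence $\tau\to0$, with $z^\tau\in\mathcal N(\phi^0)$ and
$h^\tau\perp\mathcal N(\phi^0)$. Proposition \ref{prop:crit} with
$\cW=\mathcal N(\phi^0)^\perp$ gives
$\|h^\tau\|\le C\|J_{\phi^\tau}z^\tau\|_{D(\phi^\tau)}=O(\tau)$. Along a
subsequence, $z^\tau$ tends to a unit vector $z\in\cW_0$, and
$h^\tau/\tau$ tends weakly to some $h$. Let the polynomial $\xi_v(x)$ be
the first variation of $\eta_v$ at $\phi^0$ in the direction $z$. Divide
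the identity $J_{\phi^\tau}(z^\tau+h^\tau)=0$ by $\tau$ and pass to the
limit. On the open unit ball, this gives
\[
J_{\phi^0}h+\sum_\alpha\big[
A_\alpha\,\psi'_\alpha(\eta_{v(\alpha)})\,\xi_{v(\alpha)}
+\psi_\alpha(\eta_{v(\alpha)})\,P_\alpha\big]=0,
\]
where the $P_\alpha$ are polynomials.

Fix a hidden node $v$, and let $\partial$ be a derivative tangent to its
level sets. The operator $\partial\mathcal D_v$ annihilates
$J_{\phi^0}h$. Near a generic point of $\{\eta_v=s_l\}$, the most
singular remaining term is a nonzero multiple of
$A_\alpha\partial\xi_v$ times the $(N-3)$-th derivative of the Dirac
distribution in $\eta_v-s_l$. Hence $\partial\xi_v$ vanishes on $N$
parallel hyperplanes. Its degree is below $N$, so it is zero, and $\xi_v$
is a function of $\eta_v$.

Now use induction over the layers, starting from $\xi_v=0$ at the inputs.
If $\xi$ vanishes on the layer before a hidden node $v$, then
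$\xi_v=\sum z_\alpha(\eta_{v(\alpha)})$ is a function of
$\sum a_\alpha\eta_{v(\alpha)}$, where both sums run over the edges into
$v$. The $\eta_{v(\alpha)}$ are independent coordinates, so a mixed
derivative shows that this function is affine. Thus
$z_\alpha(s)=\lambda a_\alpha s+c_\alpha$, and the normalization forces
$\lambda=c_\alpha=0$. At an output, the incoming $z_\alpha$ are constants
with zero sum, and the normalization again makes them zero. Hence $z=0$,
which is a contradiction.
\end{IEEEproof}

\subsection{Failure of Polygonal Trajectories}

A trajectory cannot achieve \eqref{eq:PE} merely by being sufficiently
dense.

\begin{prop}
For every periodic piecewise linear trajectory with nonzero velocities,
the lower bound in \eqref{eq:PE} fails, for every $\beta_1>0$, at some
network arbitrarily close to the one constructed in Proposition
\ref{prop:deep}.
\end{prop}
\begin{IEEEproof}
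That network has a linear first layer. Perturb this layer so that two of
its nodes $v,v'$ are nonconstant on every segment. On the $l$-th segment,
$\eta_{v'}=a_l\eta_v+b_l$ with $a_l\ne0$. The multiplicative group
generated by the $a_l$ is abelian. For each $\epsilon>0$, it therefore
has a nonempty finite subset $F$ with
$|a_lF\,\triangle\,F|\le\epsilon|F|$ for all $l$. By Dirichlet's
approximation theorem, there is a sequence $N\to\infty$ along which
$\exp(\mathrm iN\xi b_l)\to1$ for all $\xi\in F$ and all $l$. Let
\[
g_N(s)\triangleq|F|^{-1/2}\sum_{\xi\in F}\exp(\mathrm iN\xi s),
\]
and place $g_N$ and $-g_N$ on edges from $v$ and $v'$ to a common node.
The squared norm of this perturbation tends to $|I_v|+|I_{v'}|$. It tends
weakly to zero, so affine corrections that tend to zero put it in
$\cW_0$. Its image under the Jacobian is
$A_\alpha(g_N(\eta_v)-g_N(\eta_{v'}))$. The mean square of the difference
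on the $l$-th segment tends to $|a_lF\,\triangle\,F|/|F|\le\epsilon$.
Taking real and imaginary parts and letting $\epsilon\to0$ proves the
claim.
\end{IEEEproof}

\section{Conclusions}

One periodic trajectory of finite length excites all identifiable KANs in
a given class, at any depth and uniformly in the grid size. Along it, the
Lb-KAN controller with a once-per-period update recovers the edge
functions of the plant, so the plotted components describe the dynamics
throughout the operating region.

The results have several limitations. The trajectory comes from a random
construction and is only guaranteed to have a H\"older continuous
velocity. Its length and the excitation constants depend on the dimension
and the shape, and the values implied by the proof are far too large for
practical use. The identification result is local. It assumes an ideal
sliding mode and a drift close to a KAN of the selected shape. Short
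explicit trajectories and global convergence remain open.

\begin{thebibliography}{99}
\bibitem{Liu} Z.~Liu \emph{et al.}, ``KAN: Kolmogorov-Arnold networks,''
arXiv:2404.19756, 2024.
\bibitem{Shen} X.~Shen, W.~Xue, Y.~Wang, and W.~E. Dixon,
``Lyapunov-based Kolmogorov-Arnold network (KAN) adaptive control,''
arXiv:2512.21437, 2025.
\bibitem{Kurdila} A.~J. Kurdila, F.~J. Narcowich, and J.~D. Ward,
``Persistency of excitation in identification using radial basis function
approximants,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.
\bibitem{WangHill} C.~Wang and D.~J. Hill, ``Learning from neural
control,'' \emph{IEEE Trans. Neural Netw.}, vol.~17, 2006.
\bibitem{Lekang} T.~Lekang and A.~Lamperski, ``Sufficient conditions for
persistency of excitation with step and ReLU activation functions,''
arXiv:2209.06286, 2022.
\bibitem{Patil} O.~S. Patil, E.~J. Griffis, W.~A. Makumi, and W.~E.
Dixon, ``Simultaneous online system identification and control using
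composite adaptive Lyapunov-based deep neural networks,''
arXiv:2311.13056, 2023.
\bibitem{Hart} R.~G. Hart, O.~S. Patil, Z.~I. Bell, and W.~E. Dixon,
``System identification and control using Lyapunov-based deep neural
networks without persistent excitation: A concurrent learning approach,''
arXiv:2505.10678, 2025.
\bibitem{Grochenig} K.~Gr\"ochenig, J.~L. Romero, J.~Unnikrishnan, and
M.~Vetterli, ``On minimal trajectories for mobile sampling of bandlimited
fields,'' arXiv:1312.7794, 2013.
\bibitem{Fronzi} M.~Fronzi, ``Global identifiability of shallow
Kolmogorov-Arnold networks,'' arXiv:2612.09318, 2026.
\bibitem{Tavory} A.~Tavory and M.~Feder, ``Fisher simplicity in
Kolmogorov-Arnold networks and multilayer perceptrons,''
arXiv:2609.32503, 2026.
\bibitem{BY} J.~Bourgain and A.~Yehudayoff, ``Expansion in
$\mathrm{SL}_2(\mathbb R)$ and monotone expanders,'' \emph{Geom. Funct.
Anal.}, vol.~23, 2013.
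\bibitem{BL} Y.~Bilu and N.~Linial, ``Lifts, discrepancy and nearly
optimal spectral gap,'' \emph{Combinatorica}, vol.~26, 2006.
\bibitem{MOP} S.~Mohanty, R.~O'Donnell, and P.~Paredes, ``Explicit
near-Ramanujan graphs of every degree,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{SS} P.~Shmerkin and V.~Suomala, ``Spatially independent
martingales, intersections, and applications,'' \emph{Mem. Amer. Math.
Soc.}, vol.~251, 2018.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart,
\emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{deBoor} C.~de~Boor, \emph{A Practical Guide to Splines}.
Springer, 1978.
\bibitem{Kawato} M.~Kawato, K.~Furukawa, and R.~Suzuki, ``A hierarchical
neural-network model for control and learning of voluntary movement,''
\emph{Biol. Cybern.}, vol.~57, 1987.
\bibitem{LS} R.~Lata{\l}a and W.~\'Swi\k{a}tkowski, ``Norms of randomized
circulant matrices,'' \emph{Electron. J. Probab.}, vol.~27, 2022.
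\bibitem{TwoSided} ``Two-sided estimates for the spectral norm of
matrices with independent entries,'' arXiv:2612.28522, 2026.
\bibitem{VH} A.~G. Vitushkin and G.~M. Henkin, ``Linear superpositions of
functions,'' \emph{Russian Math. Surveys}, vol.~22, 1967.
\end{thebibliography}
\end{document}
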